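\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\def\A{\mathcal A}
\def\B{\mathcal B}
\def\E{\mathcal E}
\def\F{\mathbb F}
\def\T{\mathbb T}
\def\R{\mathbb R}
\def\PP{\mathbb P}
\def\QQ{\mathbb Q}
\def\n{\mathbf n}
\def\div{\nabla\!\cdot\!}
\def\Hdiv{H^{\mathrm{div}}}
\def\Ht{\widetilde H}
\def\St{\widetilde S}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\fl}{fl}
\newcommand{\mvl}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\pn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Degree-robust V-cycle estimates for $\Hdiv$-conforming
discontinuous Galerkin discretizations of the Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the monolithic multigrid method with additive vertex patch smoother for the Raviart--Thomas interior penalty discretization of the Stokes equations. The meshes are uniform refinements of a parallelogram or parallelepiped mesh of a Lipschitz domain in $d=2,3$ dimensions. With inherited forms, the standard V-cycle with one smoothing step converges at a rate independent of the number of levels and of the polynomial degree $k$, provided that $k\ge d+3$, or that $k\ge2$ and all edges are parallel to $d$ fixed directions. This result uses neither convexity nor elliptic regularity. With a level dependent penalty, we obtain a uniform rate for all $k\ge1$ on simply connected domains, once the number of smoothing steps exceeds a threshold independent of level and degree. Counterexamples with $k\le1$ show that inherited forms do require a restriction on the degree.
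\end{abstract}

\section{Introduction}

Flow computations at high order need Stokes solvers whose iteration counts grow neither under mesh refinement nor with the polynomial degree. We prove bounds of this kind for a V-cycle applied to the divergence conforming discontinuous Galerkin (DG) method of Cockburn, Kanschat, and Sch\"otzau~\cite{CKS}.

The divergence free subspaces of this discretization are nested. A multigrid method which solves small Stokes problems on vertex patches therefore never leaves them, and no Schur complement has to be approximated. Such a method was proposed by Kanschat and Mao~\cite{KM}, building on Arnold, Falk, and Winther~\cite{AFW} and on Sch\"oberl~\cite{Sch}. Their main theorem asserts convergence independent of the level for the \emph{variable} V-cycle, on a \emph{convex} domain and for \emph{fixed} degree $k$. Its forms are inherited, that is, all levels use the penalty parameter of the finest mesh.

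We study the same method on parallelogram and parallelepiped meshes of Lipschitz domains in $\R^d$. A mesh is called \emph{aligned} if all its edges are parallel to $d$ fixed directions. Our results are the following.
\begin{enumerate}
\item Let the forms be inherited, and let $k\ge d+3$, or $k\ge2$ on an aligned mesh. Then the \emph{standard} V-cycle with \emph{one} smoothing step converges uniformly in the level \emph{and the degree}, whatever the shape and topology of the domain. On simply connected domains, so does the variable V-cycle (Theorem~\ref{thm:main}).
\item Let each level use its own penalty parameter, and let the domain be simply connected. Then both cycles converge uniformly in the level and in $k\ge1$, aligned mesh or not, if the number of smoothing steps exceeds a fixed threshold (Theorem~\ref{thm:noninh}).
\item With inherited forms and $k\le1$, the standard V-cycle is not uniformly convergent on any two-dimensional mesh, nor on the cube. Thus the condition $k\ge2$ is sharp. The variable V-cycle fails there for $k=0$, and also for $k=1$ on a convex hexagon (Theorem~\ref{thm:fail}). Hence the theorem of~\cite{KM} needs a restriction on the degree as well. We do not use that theorem.
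\end{enumerate}

The proof has three ingredients. The first is a splitting of divergence free fields into divergence free patch functions which is stable uniformly in $k$. We obtain it from two commuting Legendre filters. The second is a splitting of continuous fields of fixed degree into continuous pieces, which do not feel the excessive penalty on coarse levels. The third is an estimate of the residuals in the downward sweep of the cycle. It is in the spirit of the regularity free theory of~\cite{BPWX} and uses $K$-functionals as in~\cite{BY}, at a length scale adapted to the number of smoothing steps.

The closest result besides~\cite{KM} is due to Hong, Kraus, Xu, and Zikatanov~\cite{HKXZ}. They treat the W-cycle and the variable V-cycle with level dependent penalty, for fixed degree and under full elliptic regularity. Their work includes nearly incompressible elasticity, which we do not consider. Chen~\cite{Chen} proved V-cycle convergence with one smoothing step and without full regularity for conforming divergence free elements in two dimensions. A two-level method for the present discretization of Biot's model in two dimensions is analyzed in~\cite{MKK}.

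For fixed degree and other smoothers, V-cycles with sufficiently many smoothing steps are treated by Brenner and Zhao~\cite{BZ} for scalar interior penalty methods, and by Brenner and Sung~\cite{BS} for $C^0$ interior penalty methods. The latter are linked to our discretization through stream functions~\cite{KS}. Robustness of vertex patch decompositions in the degree goes back to~\cite{Pav,SMPZ} for conforming scalar problems. For monolithic Stokes solvers it has been studied numerically in~\cite{RM}. We know of no earlier proof for the method considered here.

Sections~\ref{sec:disc} and~\ref{sec:mg} describe the discretization and the multigrid method. Section~\ref{sec:analysis} begins with the two main theorems and then supplies the parts of their proof. The counterexamples are in Section~\ref{sec:low}.

\section{The Stokes problem and its discretization}\label{sec:disc}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded, connected Lipschitz domain, on which we solve
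\[
-\Delta u+\nabla p=f,\quad \div u=0\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\]
Let $\T_0$ be a conforming mesh of $\Omega$ by parallelograms or parallelepipeds. Cutting each cell of $\T_{\ell-1}$ into $2^d$ congruent cells gives $\T_\ell$, with mesh size $h_\ell=2^{-\ell}h_0$, for $\ell\le L$. The faces $\F_\ell$ consist of the interior faces $\F^i_\ell$ and the boundary faces $\F^\partial_\ell$. The patch $\Omega_{\ell,\nu}$ is the union of the cells containing the vertex $\nu$, which may lie on $\partial\Omega$. The cells of a patch are connected through faces. Up to translation and scaling, only finitely many patches occur.

We write $\PP_n$ for the univariate polynomials of degree at most $n$, and $\QQ_n$ for their tensor product on $\widehat T=[0,1]^d$. The Raviart--Thomas space $RT_n$ consists of the fields whose $i$th component has degree at most $n+1$ in $x_i$ and at most $n$ in the other variables. Scalars are mapped to mesh cells by composition and fields by the Piola transformation. Since the cells are affine, $\QQ_n^d\subset RT_n\subset\QQ_{n+1}^d$ holds on every cell. We set
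\begin{align*}
V_\ell&=\{v\in \Hdiv_0(\Omega): v|_T\in RT_k\ \ \forall T\in\T_\ell\},\\
Q_\ell&=\{q\in L^2_0(\Omega): q|_T\in\QQ_k\ \ \forall T\in\T_\ell\},
\end{align*}
as well as $X_\ell=V_\ell\times Q_\ell$ and $V^0_\ell=\{v\in V_\ell:\div v=0\}$. All these spaces are nested, and $\div V_\ell=Q_\ell$. The $L^2$-norm is $\|\cdot\|$, the $H^r$-seminorm is $|\cdot|_r$, and a subscript $\T_\ell$ indicates cellwise derivatives.

\subsection{Discontinuous Galerkin discretization}

On an interior face, $\mvl{\cdot}$ is the average of the two traces and $\jump u=u_1\otimes\n_1+u_2\otimes\n_2$. On a boundary face, $\mvl\cdot$ is the trace and $\jump u=u\otimes\n$. The interior penalty form is
\begin{align*}
a_\ell(u,v)&=(\nabla u,\nabla v)_{\T_\ell}+\sigma_\ell\, j(u,v)
-\langle\mvl{\nabla u},\jump v\rangle_{\F_\ell}-\langle\mvl{\nabla v},\jump u\rangle_{\F_\ell},\\
j(u,v)&=\langle\jump u,\jump v\rangle_{\F^i_\ell}+2\langle u,v\rangle_{\F^\partial_\ell},
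\end{align*}
and we put $J(v)=j(v,v)^{1/2}$. The discrete solution $(u,p)\in X_L$ satisfies $\A_L((u,p),(v,q))=(f,v)$ for all $(v,q)\in X_L$, where
\[
\A_\ell((u,p),(v,q))=a_\ell(u,v)-(p,\div v)-(q,\div u).
\]
We consider two choices of the penalty parameter:
\[
\sigma_\ell=\bar\sigma\,\frac{(k+1)^2}{h_L}\quad\text{(inherited)},\qquad
\sigma_\ell=\bar\sigma\,\frac{(k+1)^2}{h_\ell}\quad\text{(level dependent)}.
\]
With the first, $a_\ell=a_L$ on $V_\ell$. A level is \emph{natural} if $\sigma_\ell=\bar\sigma(k+1)^2/h_\ell$. Thus level $L$ is always natural.

From now on, $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $\T_0$, on $\bar\sigma$, and on the damping factor $\eta$ of Section~\ref{sec:smoother}. We write $a\simeq b$ if $a\lesssim b\lesssim a$. Polynomials $e\in\QQ_{k+1}$ satisfy the inverse estimates
\begin{equation}\label{eq:inverse}
\|\nabla e\|_{\widehat T}+(k+1)\|e\|_{\partial\widehat T}\lesssim (k+1)^2\|e\|_{\widehat T}.
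\end{equation}
As usual, $\bar\sigma$ is fixed so large, depending on $\T_0$ only, that
\[
\|v\|_{V_\ell}^2:=a_\ell(v,v)\simeq\|\nabla v\|^2_{\T_\ell}+\sigma_\ell J(v)^2\qquad\forall v\in V_\ell .
\]
For $v\in V_\ell$, $\varphi\in H^2\cap H^1_0$, and $w$ cellwise in $H^2$, integration by parts and trace estimates give
\begin{align}
a_\ell(\varphi,v)&=-(\Delta\varphi,v),\label{eq:consistent}\\
|a_\ell(w,v)|&\lesssim\bigl(\|\nabla w\|_{\T_\ell}+h_\ell\|\nabla^2w\|_{\T_\ell}+\sigma_\ell^{1/2}J(w)\bigr)\|v\|_{V_\ell}.\label{eq:bounded}
\end{align}

\subsection{Divergence free fields}\label{sec:fields}

We fix a unit normal $\n_F$ on each face and write $\fl_F(v)=\int_Fv\cdot\n_F$ for the flux.

\begin{lemma}\label{lem:companion}
For $v\in V^0_\ell$ there is a divergence free field $v^c\in H^1_0$ with the same fluxes through $\F_\ell$ such that $|v^c|_1+h_\ell^{-1}\|v-v^c\|\lesssim\|v\|_{V_\ell}$.
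\end{lemma}

\begin{proof}
Take the continuous $\QQ_1^d$ field which vanishes at boundary vertices and equals, at each interior vertex, the mean of $v$ over one adjacent cell. It satisfies the estimate by the Poincar\'e inequality for piecewise $H^1$ functions on patches. Correct its fluxes by normal face bubbles. The divergence now has mean zero on every cell $T$, and we remove it by a bounded right inverse $L^2_0(T)\to H^1_0(T)^d$. Both corrections preserve the estimate, by the trace inequality and scaling. The degree of $v$ does not enter.
\end{proof}

Let $\Ht^r$ be the space of functions or fields in $H^r(\R^d)$ supported in $\overline\Omega$, and let $Y=\{\varphi\in\Ht^2:\div\varphi=0\}$. For $d=2$, potentials are scalar and $\curl\psi=(\partial_2\psi,-\partial_1\psi)$. We use three known facts on Lipschitz domains.

\emph{Potentials}~\cite[Theorem~1.1 and Section~4]{CM}. There are linear maps $u\mapsto\psi$ and $u\mapsto\zeta\in Y$ such that, for all $0\le r\le2$ and all $u\in\Ht^r$ with $\div u=0$ in $\R^d$,
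\begin{equation}\label{eq:potential}
u=\curl\psi+\zeta,\qquad\|\psi\|_{\Ht^{r+1}}\lesssim\|u\|_{\Ht^r},\qquad|\zeta|_2\lesssim\|u\| .
\end{equation}
If $\Omega$ is simply connected, the relevant cohomology vanishes. Then $\zeta$ has a bounded potential in $\Ht^3$, which we add to $\psi$, so that $\zeta=0$.

\emph{Interpolation}~\cite[Section~4]{CHM}. The spaces $\Ht^r$ form an interpolation scale. Hence the rescaled $K$-functional
\[
\omega(t)=\min_{\chi\in\Ht^3}\bigl(t^{-2}\|\psi-\chi\|+t|\chi|_3\bigr)
\]
of $\psi\in\Ht^2$ satisfies, for fixed $0<s<1$,
\begin{equation}\label{eq:K}
\int_0^\infty\omega(t)^2\,\frac{dt}t\lesssim|\psi|_2^2,\qquad\omega(t)\lesssim t^{-s}\|\psi\|_{\Ht^{2-s}} .
\end{equation}

\emph{Regularity}~\cite{Dauge,MW}. There is $s\in(0,\frac12)$ such that the Stokes velocity for a force $g\in H^{s-1}(\Omega)=(\Ht^{1-s})'$ lies in $\Ht^{1+s}$, with norm $\lesssim\|g\|_{H^{s-1}}$. This fact is needed only for the level dependent penalty.

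\section{Multigrid method}\label{sec:mg}

We identify each bilinear form with an operator into the dual space. Prolongation is the embedding of the nested spaces, and residuals are transferred by restricting functionals.

\subsection{The V-cycle algorithm}

Let $\B_0=\A_0^{-1}$. For $\ell\ge1$ and $g\in X_\ell'$, the vector $\B_\ell g$ is computed from $x=0$ in three stages.
\begin{enumerate}
\item Repeat $x\leftarrow x+\mathcal R_\ell(g-\A_\ell x)$ a total of $m(\ell)$ times.
\item Update $x\leftarrow x+\B_{\ell-1}\bigl((g-\A_\ell x)|_{X_{\ell-1}}\bigr)$.
\item Carry out the first stage again.
\end{enumerate}
Given $m\ge1$, the standard V-cycle has $m(\ell)=m$ and the variable V-cycle has $m(\ell)=2^{L-\ell}m$. The error propagator of the V-cycle iteration is $\E=\mathcal I-\B_L\A_L$.

\subsection{Overlapping Schwarz smoothers}\label{sec:smoother}

Let $V_{\ell,\nu}$, $V^0_{\ell,\nu}$, and $Q_{\ell,\nu}$ consist of the functions in $V_\ell$, $V^0_\ell$, and $Q_\ell$ supported in $\Omega_{\ell,\nu}$. Then $\div V_{\ell,\nu}=Q_{\ell,\nu}$. The smoother of~\cite{KM} is $\mathcal R_\ell g=\eta\sum_\nu x_\nu$, where $x_\nu$ is the Galerkin solution of $\A_\ell x=g$ in $V_{\ell,\nu}\times Q_{\ell,\nu}$. We fix $0<\eta\le1/N$. Here $N$ is the largest number of patches sharing a cell or a face with a given patch of the same level, that patch included. It is bounded in terms of $\T_0$.

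The same algorithm can be run on the spaces $V^0_\ell$ and $V^0_{\ell,\nu}$ with the forms $a_\ell$. We denote its operators by $A_\ell$ and $B_\ell$, and put $E=I-B_LA_L$. One smoothing step multiplies the error by
\[
K_\ell=I-\eta\sum\nolimits_\nu P_{\ell,\nu},
\]
where $P_{\ell,\nu}$ is the $a_\ell$-orthogonal projection onto $V^0_{\ell,\nu}$. By the choice of $\eta$, the spectrum of $K_\ell$ lies in $[0,1]$. The associated norm is
\[
\pn w_\ell^2=\inf\Bigl\{\sum\nolimits_\nu\|w_\nu\|_{V_\ell}^2:\ w=\sum\nolimits_\nu w_\nu,\ w_\nu\in V^0_{\ell,\nu}\Bigr\},\qquad\inf\emptyset=\infty .
\]

\section{Convergence analysis}\label{sec:analysis}

We say that the iteration \emph{converges with rate $\delta$} if both of the following hold.
\begin{itemize}
\item[(i)] If the initial velocity is divergence free, for instance zero, then so are all iterates, and each cycle reduces the $V_L$-norm of the velocity error at least by the factor $\delta$.
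\item[(ii)] The spectral radius of $\E$ on the whole space $X_L$ is at most $\delta$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let the penalty be inherited, and assume that
\begin{equation}\label{eq:degree}
k\ge d+3,\qquad\text{or}\qquad k\ge2\text{ and $\T_0$ is aligned.}
\end{equation}
For every $m\ge1$, the standard V-cycle converges with a rate $\delta<1$ which depends only on $\T_0$, $\bar\sigma$, $\eta$, and $m$, and thus neither on $L$ nor on $k$. If $\Omega$ is simply connected, then $\delta$ can be chosen independent of $m$, and the same rate holds for the variable V-cycle.
\end{theorem}

\begin{theorem}\label{thm:noninh}
Let the penalty be level dependent, let $k\ge1$, and let $\Omega$ be simply connected. There are $m_0$ and $\delta<1$, depending only on $\T_0$, $\bar\sigma$, and $\eta$, such that the standard and the variable V-cycle converge with rate $\delta$ for all $m\ge m_0$.
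\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:noninh}]
By Theorem~\ref{thm:divfree} below, $E$ is self-adjoint with respect to $a_L$, and its spectrum lies in $[-\frac12,1-c]$. Theorem~\ref{thm:mixed} then gives (i) and (ii) with $\delta=\max\{\frac12,1-c,(1+2\eta)^{-1}\}$.
\end{proof}

\subsection{The divergence free problem}

\begin{theorem}\label{thm:divfree}
The operator $B_LA_L$ is self-adjoint on $V^0_L$ with respect to $a_L$.
\begin{itemize}
\item[(a)] In the setting of Theorem~\ref{thm:main}, its spectrum lies in $[c,1]$ with $1/c\lesssim1+\log m$. If $\Omega$ is simply connected, then $1/c\lesssim1$ for both cycles.
\item[(b)] In the setting of Theorem~\ref{thm:noninh}, there is $m_0\lesssim1$ such that its spectrum lies in $[c,\frac32]$ for $m\ge m_0$, with $1/c\lesssim1$. For the variable V-cycle, its condition number is $\lesssim1$ for every $m\ge1$.
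\end{itemize}
\end{theorem}

The proof is completed in Section~\ref{sec:multilevel}. It follows a functional $f_L$ on $V^0_L$ through the downward sweep. For $\ell=L,\dots,1$, let
\begin{gather*}
u_\ell=A_\ell^{-1}f_\ell,\qquad e_\ell=K_\ell^{m(\ell)}u_\ell,\qquad c_\ell=u_\ell-e_\ell,\\
r_\ell=A_\ell e_\ell,\qquad f_{\ell-1}=r_\ell|_{V^0_{\ell-1}},\qquad D_\ell=\|u_\ell\|_{V_\ell}^2-\|e_\ell\|_{V_\ell}^2 .
\end{gather*}
Thus $c_\ell$ is the result of pre-smoothing, $r_\ell$ is the remaining residual, and $D_\ell$ is the energy gained. Further, let $u_0=A_0^{-1}f_0$ and $D_0=\|u_0\|_{V_0}^2$. The length scale reached by the smoother is
\[
t_\ell=m(\ell)^{1/4}h_\ell,\qquad\text{with}\quad 2t_\ell\le t_{\ell-1}\le4t_\ell .
\]

\begin{proposition}\label{prop:sweep}
The operator $B_L$ is symmetric, and
\begin{equation}\label{eq:energy}
f_L(B_Lf_L)=\sum_{\ell=0}^LD_\ell\le\|u_L\|_{V_L}^2+\sum_{\ell=1}^L(\sigma_\ell-\sigma_{\ell-1})J(u_{\ell-1})^2 .
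\end{equation}
For $\ell\ge1$ and $w\in\sum_\nu V^0_{\ell,\nu}$ we have
\begin{gather}
|r_\ell(w)|\le(2\eta\, m(\ell))^{-1/2}D_\ell^{1/2}\pn w_\ell,\label{eq:res}\\
\|c_\ell\|_{V_\ell}\le D_\ell^{1/2},\qquad\|c_\ell\|\lesssim\min(t_\ell,h_0)\,D_\ell^{1/2}.\label{eq:corr}
\end{gather}
\end{proposition}

The proof is given in the appendix. To use~\eqref{eq:res}, we need bounds for $\pn\cdot_\ell$.

\subsection{Fluxes and patch decompositions}

A family $g=(g_F)_{F\in\F^i_\ell}$ of fluxes is \emph{balanced} if the net outflow of every cell is zero. It is \emph{local at $\nu$} if it is balanced and vanishes on all faces not containing $\nu$. For a divergence free $w\in\Hdiv_0(\Omega)$ which is cellwise in $H^1$, we define the (possibly infinite) seminorm
\[
\Phi_\ell(w)^2=h_\ell^{-d}\inf\Bigl\{\sum_{\nu,F}|g^\nu_F|^2:\ g^\nu\text{ local at }\nu,\ \ \sum_\nu g^\nu_F=\fl_F(w)\ \ \forall F\in\F^i_\ell\Bigr\}.
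\]

\begin{lemma}\label{lem:flux}
If $\chi\in\Ht^2$, then $\Phi_\ell(\curl\chi)\lesssim h_\ell^{-2}\|\chi\|+|\chi|_2$. If $w$ has no flux through any face of $\F_{\ell-1}$, then $\Phi_\ell(w)\lesssim h_\ell^{-1}\|w\|+\|\nabla w\|_{\T_\ell}$.
\end{lemma}

\begin{proof}
The potential $\chi$ is continuous and vanishes on $\partial\Omega$. Let $\alpha_e$ be its line integral along the edge $e$ if $d=3$, and its value at the vertex $e$ if $d=2$. By Stokes' theorem, $\fl_F(\curl\chi)=\sum_{e\subset\partial F}\pm\alpha_e$. The contributions of one $e$ form a family which is local at any vertex of $e$. On a cell $T\supset e$, the Sobolev embedding gives $h_\ell^{-d/2}|\alpha_e|\lesssim h_\ell^{-2}\|\chi\|_T+|\chi|_{2,T}$. This proves the first claim.

For the second, let $\nu$ be the center of a face in $\F^i_{\ell-1}$. The fluxes through the children of this face sum to zero. On either side, the fine cells at $\nu$ are connected through faces containing $\nu$. Hence these fluxes extend boundedly to a family local at $\nu$. Subtracting all such families leaves balanced fluxes on faces interior to coarse cells. Those within one coarse cell are local at its center. Thus $\Phi_\ell(w)^2\lesssim h_\ell^{-d}\sum_F|\fl_F(w)|^2$, and the trace inequality finishes the proof.
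\end{proof}

Both of our decompositions follow one scheme. Let $w$ be divergence free, and let $g^\nu$ be optimal families in the definition of $\Phi_\ell(w)<\infty$. Suppose that we have
\begin{itemize}
\item fields $\Lambda_\nu w\in\Hdiv_0(\Omega)$, supported in $\Omega_{\ell,\nu}$, whose sum is $w$;
\item for $F\in\F^i_\ell$, a field $z_F$ supported in the two cells at $F$, with flux one through $F$ and zero through all other faces;
\item a linear right inverse $G$ of the divergence, which acts cell by cell on functions of mean zero and yields fields with vanishing normal traces.
\end{itemize}
We then set
\begin{equation}\label{eq:scheme}
y_\nu=\Lambda_\nu w+\sum_{F\in\F^i_\ell,\ F\ni\nu}\bigl(g^\nu_F-\fl_F(\Lambda_\nu w)\bigr)z_F,\qquad w_\nu=y_\nu-G\,\div y_\nu .
\end{equation}
The fluxes of $y_\nu$ are $g^\nu$, so $\div y_\nu$ has mean zero on each cell. The coefficients of each $z_F$ sum to zero over $\nu$, so $\sum_\nu y_\nu=w$. Therefore the $w_\nu$ are divergence free, are supported in $\Omega_{\ell,\nu}$, and sum to $w$.

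Let $b(x)=x(1-x)$. Unless stated otherwise, $z_F$ is the appropriate multiple of $(1-x_d)\prod_{i<d}b(x_i)^2\,\n_F$, written on both cells in reference coordinates with $F=\{x_d=0\}$. This field is in $H^1_0$ and cellwise in $\QQ_4^d$.

\subsection{A decomposition uniform in the degree}

\begin{proposition}\label{prop:high}
On a natural level $\ell$, every $w\in V^0_\ell$ satisfies
\[
\pn w_\ell\lesssim\|w\|_{V_\ell}+h_\ell^{-1}\|w\|+\Phi_\ell(w).
\]
\end{proposition}

For large $k$, the proof uses means of de la Vall\'ee Poussin type. Let $k\ge d+3$ and $\kappa=\lfloor k/2\rfloor$, and let $L_n$ be the Legendre polynomials on $[0,1]$. Put $\theta_n=1$ for $n\le\kappa$, $\theta_n=2-n/\kappa$ for $\kappa\le n\le2\kappa$, and $\theta_n=0$ beyond. Define
\[
SL_n=\theta_nL_n,\qquad(\St u)(x)=u(0)+\int_0^xSu' .
\]
Then $S$ maps into $\PP_{k-1}$ and $\St$ into $\PP_k$. We have $(\St u)'=Su'$, and $\St$ preserves both endpoint values. Both operators commute with the reflection of the interval.

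\begin{lemma}\label{lem:filter}
For $u\in H^1(0,1)$,
\begin{equation}\label{eq:filter}
\|(S-\St)u\|+\Bigl\|\int_0^x(u-Su)\Bigr\|\lesssim k^{-2}\|u'\| .
\end{equation}
Uniformly in $k$, the operator $S$ is bounded on $L^2$ and on $H^1$, and $\St$ is bounded on $\PP_{k+1}$ in both norms.
\end{lemma}

\begin{proof}
Recall that $\int_0^xL_n=(L_{n+1}-L_{n-1})/(4n+2)$ for $n\ge1$. If $u'=\sum\beta_nL_n$, then
\[
(S-\St)u=\sum_{n\ge\kappa}\frac{\beta_n}{4n+2}\bigl((\theta_{n+1}-\theta_n)L_{n+1}+(\theta_n-\theta_{n-1})L_{n-1}\bigr).
\]
Since $|\theta_{n+1}-\theta_n|\le1/\kappa$, orthogonality bounds the first term in~\eqref{eq:filter}. The function $u-Su$ contains only modes $n>\kappa$. Its norm is $\lesssim k^{-1}\|u'\|$ by the usual estimate for Legendre tails, and integration gains another factor $k^{-1}$. Finally, $S$ is a contraction in $L^2$ and $\St$ is a contraction in $|\cdot|_1$. The remaining bounds follow from these facts, \eqref{eq:filter}, and~\eqref{eq:inverse}.
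\end{proof}

The factor $k^{-2}$ in~\eqref{eq:filter} exactly compensates the loss in~\eqref{eq:inverse}. This allows us to exchange $S$ and $\St$ freely in the energy norm. Below, a subscript $i$ on $S$ or $\St$ indicates the variable in which it acts.

\begin{lemma}\label{lem:G}
There is a linear map $G$ from the mean value free polynomials in $\QQ_k$ to $RT_k$ with $\div Gq=q$, with $Gq\cdot\n=0$ on $\partial\widehat T$, and with
\[
\|\nabla Gq\|_{\widehat T}+k\|Gq\|_{\partial\widehat T}\lesssim\|q\|_{H^1(\widehat T)} .
\]
\end{lemma}

\begin{proof}
Choose $u\in H^1_0(\widehat T)^d$, linearly in $q$, with $\div u=q$ and $\|u\|_{H^1}\lesssim\|q\|$. Let $\mathbf S=S_1\cdots S_d$, and define $Gq=v+\bar v$ by
\[
v_i=\St_i\prod_{j\ne i}S_j\,u_i,\qquad\bar v_i=\int_0^{x_i}(I-S_i)S_1\cdots S_{i-1}q .
\]
Both fields lie in $RT_k$ and have zero normal trace. Moreover, $\div v=\mathbf Sq$ and $\div\bar v=q-\mathbf Sq$. By~\eqref{eq:filter}, $\|v-\mathbf Su\|+\|\bar v\|\lesssim k^{-2}\|q\|_{H^1}$. In view of~\eqref{eq:inverse}, it remains to estimate $\mathbf Su$. Its gradient is bounded by Lemma~\ref{lem:filter}. Replacing $S_j$ by $\St_j$ in $\mathbf Su$ gives a field which vanishes on the faces $x_j\in\{0,1\}$. It differs from $\mathbf Su$ by a polynomial of norm $\lesssim k^{-2}\|q\|$. So~\eqref{eq:inverse} gives $k\|\mathbf Su\|_{\partial\widehat T}\lesssim\|q\|$.
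\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:high}]
First let $k\le d+2$. In~\eqref{eq:scheme}, let $\Lambda_\nu w$ be the canonical $RT_k$ interpolant of $w$ times the multilinear hat function at $\nu$. Let $z_F$ be the $RT_0$ basis function, and let $G$ be any right inverse with values in $RT_k$ and zero normal traces, fixed on $\widehat T$. The claim follows by scaling and equivalence of norms in bounded dimension.

Now let $k\ge d+3$. With $\lambda_0=1-x$ and $\lambda_1=x$, define for $a\in\{0,1\}$
\[
M_a=\lambda_aS+\tfrac12(I-S),\qquad N_a=\lambda_a\St+\tfrac12(I-\St).
\]
Then $M_a$ preserves $\PP_k$, $N_a$ preserves $\PP_{k+1}$, and $M_0+M_1=N_0+N_1=I$. The function $N_au$ agrees with $u$ at $a$ and vanishes at $1-a$. By Lemma~\ref{lem:filter}, these operators are bounded on $\PP_{k+1}$ in $L^2$ and in $H^1$, and
\begin{equation}\label{eq:MN}
(N_au)'=M_au'+\lambda_a'\St u,\qquad\|(N_a-M_a)u\|\lesssim k^{-2}\|u'\| .
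\end{equation}

Let $\nu$ have the reference coordinates $(a_1,\dots,a_d)$ in a cell $T$, and let $\hat w$ be the Piola pull-back of $w|_T$. We define $\Lambda_\nu w$ on $T$ by applying to $\hat w_i$ the operator $N_{a_i}$ in $x_i$ and the operators $M_{a_j}$ in $x_j$ for $j\ne i$. Its normal trace vanishes on faces not containing $\nu$. On the other faces, it arises from the normal trace of $w$ by an operator which is the same from both sides. Hence $\Lambda_\nu w\in V_{\ell,\nu}$, and $\sum_\nu\Lambda_\nu w=w$.

To estimate it, let $\Lambda'_\nu w$ be obtained by applying $N_{a_j}$ in every variable $x_j$ to every component. This is one scalar operator, so it acts in the same way on the Cartesian components of $w$. The traces of $\Lambda'_\nu w$ vanish on faces not containing $\nu$. On the other faces, its jump is the image of $\jump w$ under a tensor product of operators $N_a$. Consequently,
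\[
\sum_\nu\bigl(\|\nabla\Lambda'_\nu w\|^2_{\T_\ell}+\sigma_\ell J(\Lambda'_\nu w)^2\bigr)\lesssim\|w\|_{V_\ell}^2+h_\ell^{-2}\|w\|^2 .
\]
Exchanging one factor at a time and using~\eqref{eq:MN}, we get $\|\Lambda_\nu w-\Lambda'_\nu w\|_T\lesssim h_\ell k^{-2}\|\nabla w\|_T$. Since the level is natural, \eqref{eq:inverse} shows that the last display holds for $\Lambda_\nu$ as well.

By the trace inequality, its right hand side also bounds $h_\ell^{-d}\sum_{\nu,F}|\fl_F(\Lambda_\nu w)|^2$. Since $\|z_F\|^2_{V_\ell}\lesssim h_\ell^{-d}$, the fields $y_\nu$ in~\eqref{eq:scheme} obey the asserted estimate. Finally, \eqref{eq:MN} and $\div\hat w=0$ show that the reference divergence of $\Lambda_\nu w$ is
\[
\sum_i\lambda'_{a_i}\St_i\prod_{j\ne i}M_{a_j}\hat w_i .
\]
No derivative of $\hat w$ is left here, so the $H^1(\widehat T)$-norm of this polynomial is $\lesssim\|\hat w\|_{H^1(\widehat T)}$. Lemma~\ref{lem:G} and scaling now bound the terms $G\,\div y_\nu$.
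\end{proof}

\subsection{A decomposition into continuous fields}

With inherited forms, the coarse levels are not natural. There we work with fields without jumps.

\begin{proposition}\label{prop:conf}
Assume~\eqref{eq:degree}. There are nested spaces $W_\ell\subset V^0_\ell\cap H^1_0$, cellwise contained in $RT_{d+2}$, and linear maps $\Pi_\ell:Y\to W_\ell$ preserving the fluxes through $\F_\ell$, such that
\begin{equation}\label{eq:W}
\|\varphi-\Pi_\ell\varphi\|\lesssim h_\ell^2|\varphi|_2\quad\forall\varphi\in Y,\qquad
\pn w_\ell\lesssim h_\ell^{-1}\|w\|+\Phi_\ell(w)\quad\forall w\in W_\ell .
\end{equation}
\end{proposition}

\begin{proof}
Let $n\in\{d+2,d+3\}$. By the \emph{skeleton} of a cell we mean its vertices if $d=2$ and its edges if $d=3$. Note that $\div z_F$ vanishes on the skeleton.

\emph{Step 1: a right inverse.} Let $q\in\QQ_n$ have mean zero and vanish on the skeleton of $\widehat T$. We claim that $q$ is the divergence of a field in $RT_n\cap H^1_0(\widehat T)^d$. Use the splitting $\PP_n=\PP_1\oplus b\,\PP_{n-2}$ in each variable. The components of $q$ with two or more factors in $\PP_1$ are determined by values on the skeleton, and so they vanish. Thus $q=\sum_iq_i$, where $q_i\in\QQ_n$ is divisible by $\prod_{j\ne i}b(x_j)$.

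For any such $q_i$, put $\bar q_i=6b(x_i)\int_0^1q_i\,dx_i$. The field whose only nonzero component is the $i$th one, $\int_0^{x_i}(q_i-\bar q_i)$, lies in $RT_n\cap H^1_0$ and has divergence $q_i-\bar q_i$. The remainder $\sum_i\bar q_i$ is divisible by all $b(x_j)$, so the same reduction can be applied to it for $i=1,\dots,d$ in turn. What is left is a constant multiple of $\prod_jb(x_j)$ with mean zero, and hence zero. In this proof, $G$ denotes the linear right inverse so obtained.

\emph{Step 2: the operators $\Lambda_\nu$.} Let $\gamma\in\PP_{2d-1}$ satisfy $\gamma(0)=1$ and $\gamma(1)=0$, with derivatives of orders $1,\dots,d-1$ vanishing at both endpoints. On the cells at $\nu$, let $\xi_\nu=\prod_i\gamma(x_i)$ in reference coordinates with origin $\nu$. These functions form a continuous partition of unity.

Let $\pi$ be the projection onto $\PP_n$ which preserves the derivatives of orders $0,\dots,d-1$ at both endpoints and the moments against $\PP_{n-2d}$ (none if $n<2d$). We also write $\pi$ for its tensor product, applied cellwise to each Cartesian component. It commutes with taking traces on faces, and so it preserves continuity.

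Let $w$ be a divergence free polynomial field on a cell $T\ni\nu$. If $d=2$, put $\Lambda_\nu w=\pi(\xi_\nu w)$. At the vertices, its divergence equals $\nabla\xi_\nu\cdot w=0$.

If $d=3$, a correction along the edges is needed. Given an edge $e$ of $T$, write the points of $T$ as $X_0+x\mathbf a_1+y\mathbf a_2+z\mathbf a_3$ with $(x,y,z)\in\widehat T$ and $e=\{y=z=0\}$. On $e$ we have $\partial_y\xi_\nu=\partial_z\xi_\nu=0$. Also, $\div w=0$ reads $\nabla y\cdot\partial_yw+\nabla z\cdot\partial_zw=-\nabla x\cdot\partial_xw$. Hence, on $e$,
\[
\div\pi(\xi_\nu w)=\nabla x\cdot\mu(x),\qquad\mu=\partial_x\pi(\xi_\nu w|_e)-\pi(\xi_\nu\partial_xw|_e)\in\PP_n^3 .
\]
The polynomial $\mu$ depends only on $w|_e$, and it vanishes if $\nu\notin e$. It has double zeros at $0$ and $1$, since $\pi$ preserves two derivatives and $\gamma'=\gamma''=0$ there. With $\mathbf r=y\mathbf a_2+z\mathbf a_3$ and $\tau=\mathbf a_1/|\mathbf a_1|^2$, define
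\[
z_{e,\nu}=(1-y)^2(1-z)^2\Bigl((\tau\cdot\mathbf r)\,\mu(x)-\tfrac12\bigl(\tau\cdot\mu(x)\bigr)\,\mathbf r\Bigr).
\]
We have $\nabla(\tau\cdot\mathbf r)=\tau-\nabla x$ and $\div\mathbf r=2$. Therefore $\div z_{e,\nu}=-\nabla x\cdot\mu$ on $e$. The field $z_{e,\nu}$ vanishes to second order on the faces not containing $e$, and thus on all other edges. On a face containing $e$, its trace is determined by that face and by $\mu$. We put $\Lambda_\nu w=\pi(\xi_\nu w)+\sum_{e\ni\nu}z_{e,\nu}$.

In both dimensions, we now have the following properties.
\begin{itemize}
\item[(a)] $\Lambda_\nu w\in\QQ_n^d$, and its divergence vanishes on the skeleton.
\item[(b)] If $w\in\QQ_n^d$, then $\sum_\nu\Lambda_\nu w=w$ on $T$. Indeed, on each edge the polynomials $\mu$ sum to $\partial_x\pi w-\pi\partial_xw=0$.
\item[(c)] Let $w$ be continuous on $\Omega_{\ell,\nu}$, and let either $\nu\notin\partial\Omega$ or $w=0$ on $\partial\Omega$. Then $\Lambda_\nu w$, extended by zero, is in $H^1_0$. Here we use that $\mu=0$ on boundary edges.
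\end{itemize}

\emph{Step 3: decomposition.} Let $w\in H^1_0$ be divergence free and cellwise in $\QQ_n^d$. By Steps 1 and 2, the scheme~\eqref{eq:scheme} applies. It yields divergence free pieces $w_\nu\in H^1_0$ which are cellwise in $RT_n$. All operations are local and act on spaces of bounded dimension, so scaling gives
\begin{equation}\label{eq:confdec}
\sum\nolimits_\nu|w_\nu|_1^2\lesssim h_\ell^{-2}\|w\|^2+\Phi_\ell(w)^2 .
\end{equation}

\emph{Step 4: interpolation.} Take $n=d+2$ and $\varphi\in Y$. For interior $\nu$, let $p_\nu$ be the affine field with the same mean and mean gradient on $\Omega_{\ell,\nu}$ as $\varphi$. It is divergence free. For boundary vertices let $p_\nu=0$; there $\varphi$ and $\nabla\varphi$ vanish on a face of the patch. In either case, $\|\varphi-p_\nu\|+h_\ell|\varphi-p_\nu|_1\lesssim h_\ell^2|\varphi|_2$ holds on the patch. Put
\[
y=\sum_\nu\Lambda_\nu p_\nu,\qquad y'=y+\sum_{F\in\F^i_\ell}\fl_F(\varphi-y)z_F,\qquad\Pi'_\ell\varphi=y'-G\,\div y' .
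\]
This field is in $H^1_0$, divergence free, and cellwise in $RT_{d+2}$, and it has the fluxes of $\varphi$. On a cell $T$, let $p=p_\nu$ for one of its vertices. By (b), $y-p=\sum_{\nu'\in T}\Lambda_{\nu'}(p_{\nu'}-p)$ on $T$. Also $\div y'=\div(y'-p)$. Scaling and the trace inequality thus bound $\|\Pi'_\ell\varphi-p\|_T$ by a constant times $h_\ell^2|\varphi|_2$, taken over the patches containing $T$. Hence $\|\varphi-\Pi'_\ell\varphi\|\lesssim h_\ell^2|\varphi|_2$.

If $k\ge d+3$, let $W_\ell$ consist of the divergence free fields in $H^1_0$ which are cellwise in $RT_{d+2}\subset\QQ_{d+3}^d$, and let $\Pi_\ell=\Pi'_\ell$. Step 3 with $n=d+3$ proves~\eqref{eq:W}, since $\|w_\nu\|_{V_\ell}=|w_\nu|_1$.

\emph{Step 5: aligned meshes and $2\le k\le d+2$.} We lower the degree by the commuting Hermite interpolation known from~\cite{NS,BK}. Let $I_\ell$ act on the $i$th reference component by cubic Hermite interpolation in $x_i$. In the other variables, let it act by the projection onto $\PP_2$ which preserves the endpoint values and the mean. Then $I_\ell$ is a cellwise projection onto $RT_2$, and it preserves fluxes. Differentiation intertwines the two univariate projections, so divergence free fields remain divergence free.

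On an aligned mesh, the reference components on neighboring cells are constant multiples of each other. The trace of each component on the common face is therefore transformed by the same operator from both sides. So $I_\ell$ maps piecewise polynomials in $H^1_0$ into $H^1_0$. Let $W_\ell$ consist of the divergence free fields in $H^1_0$ which are cellwise in $RT_2$, and let $\Pi_\ell=I_\ell\Pi'_\ell$. The error bound persists, because $I_\ell$ reproduces affine fields and is bounded on polynomials of fixed degree. For $w\in W_\ell$ we have $w=\sum_\nu I_\ell w_\nu$, and~\eqref{eq:confdec} gives~\eqref{eq:W}.
\end{proof}

If the penalty is level dependent and $k\ge1$ violates~\eqref{eq:degree}, then $k\le d+2$. In this case we take $W_\ell=V^0_\ell$, and $\Pi_\ell$ is the canonical $RT_1$ interpolation. It preserves fluxes, and~\eqref{eq:W} holds by Proposition~\ref{prop:high} and~\eqref{eq:inverse}.

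In all cases $\Pi_\ell\varphi$ has bounded degree, and either it has no jumps or $\sigma_\ell\lesssim h_\ell^{-1}$. We compare it with cellwise affine approximations of $\varphi$ and use inverse estimates and~\eqref{eq:bounded}. For $\varphi\in Y$ and $v\in V_\ell$, this gives
\begin{equation}\label{eq:approx}
\begin{gathered}
h_\ell^{-1}\|\varphi-\Pi_\ell\varphi\|+\|\nabla(\varphi-\Pi_\ell\varphi)\|_{\T_\ell}+\sigma_\ell^{1/2}J(\Pi_\ell\varphi)\lesssim h_\ell|\varphi|_2,\\
|a_\ell(\varphi-\Pi_\ell\varphi,v)|\lesssim h_\ell|\varphi|_2\|v\|_{V_\ell}.
\end{gathered}
\end{equation}

\subsection{The multilevel estimate}\label{sec:multilevel}

In this subsection, we assume that~\eqref{eq:degree} holds, or that the penalty is level dependent and $k\ge1$.

\begin{proposition}\label{prop:key}
Let $\ell\ge1$ be a natural level and $v\in V^0_\ell$. Write $v^c=\curl\psi+\zeta$ by Lemma~\ref{lem:companion} and~\eqref{eq:potential}. Let $\omega$ be the $K$-functional of $\psi$, and put $\varepsilon_i=\omega(t_i)+\min(t_i,h_0)|\zeta|_2$. Then
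\[
|r_\ell(v)|\lesssim m^{-1/4}D_\ell^{1/2}\|v\|_{V_\ell}+\sum_{i=0}^{\ell-1}\varepsilon_i\bigl(D_i^{1/2}+D_{i+1}^{1/2}\bigr).
\]
\end{proposition}

\begin{proof}
For $i<\ell$, let $\psi_i$ be a minimizer in $\omega(t_i)$. Put $\varphi_i=\curl\psi_i+\zeta\in Y$ and $v_i=\Pi_i\varphi_i$, so that
\begin{equation}\label{eq:phi}
h_i|\varphi_i|_2\le\min(t_i,h_0)|\varphi_i|_2\lesssim\varepsilon_i .
\end{equation}
Since $r_{i+1}=f_i=a_i(c_i,\cdot)+r_i$ on $V^0_i$, we have
\[
r_\ell(v)=r_\ell(v-v_{\ell-1})+\sum_{i=1}^{\ell-1}\bigl(a_i(c_i,v_i)+r_i(v_i-v_{i-1})\bigr)+f_0(v_0).
\]
We estimate the terms from right to left.

By~\eqref{eq:approx} and~\eqref{eq:phi}, $\|v_0\|_{V_0}\lesssim\varepsilon_0$. Hence $|f_0(v_0)|\lesssim\varepsilon_0D_0^{1/2}$.

Next, let $1\le i<\ell$, $\chi=\psi_i-\psi_{i-1}$, and $\varepsilon=\varepsilon_i+\varepsilon_{i-1}$. We have $|\chi|_r\lesssim t_i^{2-r}\varepsilon$ for $r=0$ and $r=3$, and by interpolation for $r=1,2$. Write
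\[
w:=v_i-v_{i-1}=\curl\chi+(v_i-\varphi_i)+(\varphi_{i-1}-v_{i-1}) .
\]
The second summand has no flux through $\F_i$, and the third has none through $\F_{i-1}$. Since $w\in W_i$, we obtain from~\eqref{eq:W}, Lemma~\ref{lem:flux}, \eqref{eq:approx}, and~\eqref{eq:phi} that
\[
\pn w_i\lesssim h_i^{-2}\|\chi\|+h_i^{-1}|\chi|_1+|\chi|_2+\varepsilon\lesssim(t_i/h_i)^2\varepsilon=m(i)^{1/2}\varepsilon .
\]
By~\eqref{eq:res}, $|r_i(w)|\lesssim\varepsilon D_i^{1/2}$.

By~\eqref{eq:consistent}, \eqref{eq:approx}, \eqref{eq:corr}, and~\eqref{eq:phi},
\[
|a_i(c_i,v_i)|\le|(\Delta\varphi_i,c_i)|+|a_i(\varphi_i-v_i,c_i)|\lesssim\varepsilon_iD_i^{1/2}.
\]

Finally, let $\chi=\psi-\psi_{\ell-1}$, $\varepsilon=\varepsilon_{\ell-1}$, and $M=\|v\|_{V_\ell}+\varepsilon$. Then $\|\chi\|\lesssim t_\ell^2\varepsilon$. Splitting the Fourier transform of $\chi$ at frequency $1/t_\ell$ gives
\[
|\chi|_2\lesssim t_\ell^{-2}\|\chi\|+|\psi|_2+t_\ell|\psi_{\ell-1}|_3\lesssim M .
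\]
Hence $|\chi|_1\lesssim t_\ell M$ and $|\varphi_{\ell-1}|_1\lesssim M$. By~\eqref{eq:approx} and $\sigma_\ell\le2\sigma_{\ell-1}$, also $\|v_{\ell-1}\|_{V_\ell}\lesssim M$. We apply Proposition~\ref{prop:high} to
\[
w:=v-v_{\ell-1}=\curl\chi+(v-v^c)+(\varphi_{\ell-1}-v_{\ell-1}),
\]
and treat the fluxes as before. This yields
\[
\pn w_\ell\lesssim\frac{t_\ell}{h_\ell}M+\frac{t_\ell^2}{h_\ell^2}\varepsilon\lesssim m(\ell)^{1/4}\|v\|_{V_\ell}+m(\ell)^{1/2}\varepsilon .
\]
Now~\eqref{eq:res} and $m(\ell)\ge m$ bound $r_\ell(w)$ as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:divfree}]
Let $D=\sum_\ell D_\ell$. By Proposition~\ref{prop:sweep}, $B_LA_L$ is self-adjoint, and its Rayleigh quotient at $u_L$ is $D/\|u_L\|^2_{V_L}$.

\emph{Lower bound.} We apply Proposition~\ref{prop:key} with $\ell=L$ and $v=u_L$. The intervals $(t_i,2t_i)$ are disjoint, and $\omega\simeq\omega(t_i)$ on each of them. So \eqref{eq:K}, \eqref{eq:potential}, and Lemma~\ref{lem:companion} give $\sum_i\omega(t_i)^2+|\zeta|_2^2\lesssim\|u_L\|_{V_L}^2$. For the standard V-cycle, $\sum_i\min(t_i,h_0)^2\lesssim1+\log m$. Therefore,
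\[
\|u_L\|^2_{V_L}=a_L(c_L,u_L)+r_L(u_L)\lesssim(1+\log m)^{1/2}D^{1/2}\|u_L\|_{V_L}.
\]
If $\Omega$ is simply connected, then $\zeta=0$, and the estimate holds for both cycles without the logarithm. This proves all lower bounds, for every $m\ge1$.

\emph{Upper bound.} For inherited forms, \eqref{eq:energy} gives $D\le\|u_L\|_{V_L}^2$, which completes (a). In the setting of (b), it reads
\begin{equation}\label{eq:excess}
D\le\|u_L\|^2_{V_L}+\sum_{\ell=1}^LJ_\ell^2,\qquad J_\ell:=\sigma_{\ell-1}^{1/2}J(u_{\ell-1}).
\end{equation}
Fix $\ell$, and define $v\in V^0_{\ell-1}$ by $a_{\ell-1}(v,y)=\sigma_{\ell-1}j(u_{\ell-1},y)$ for all $y\in V^0_{\ell-1}$. Then
\[
\|v\|_{V_\ell}\lesssim\|v\|_{V_{\ell-1}}\lesssim J_\ell,\qquad J_\ell^2=f_{\ell-1}(v)=r_\ell(v).
\]
Let $v^c$ be given by Lemma~\ref{lem:companion} on level $\ell$. We show by duality that it is small in a weaker norm. For $\varphi\in Y$, \eqref{eq:consistent} gives
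\[
(\nabla v^c,\nabla\varphi)=(v-v^c,\Delta\varphi)+a_{\ell-1}(\varphi-\Pi_{\ell-1}\varphi,v)+\sigma_{\ell-1}j(u_{\ell-1},\Pi_{\ell-1}\varphi).
\]
By~\eqref{eq:approx}, the modulus of each term is $\lesssim h_\ell J_\ell|\varphi|_2$. So the functional $\chi\mapsto(\nabla v^c,\nabla\curl\chi)$ has norm $\lesssim h_\ell J_\ell$ on $\Ht^3$, and norm $\lesssim J_\ell$ on $\Ht^2$. By interpolation, its norm on $\Ht^{2+s}$ is $\lesssim h_\ell^sJ_\ell$, with $s$ from Section~\ref{sec:fields}.

By regularity and~\eqref{eq:potential}, the Stokes velocity for $g\in H^{s-1}(\Omega)$ equals $\curl\chi$ with $\|\chi\|_{\Ht^{2+s}}\lesssim\|g\|_{H^{s-1}}$. Since $\langle g,v^c\rangle=(\nabla v^c,\nabla\curl\chi)$, we conclude that $\|v^c\|_{\Ht^{1-s}}\lesssim h_\ell^sJ_\ell$. Then~\eqref{eq:potential} and~\eqref{eq:K} give
\[
\varepsilon_i=\omega(t_i)\lesssim(h_\ell/t_i)^sJ_\ell\le m^{-s/4}\,2^{-s(\ell-i)}J_\ell .
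\]
We insert this into Proposition~\ref{prop:key} and divide by $J_\ell$:
\[
J_\ell\lesssim m^{-s/4}\sum_{i=0}^\ell2^{-s(\ell-i)}D_i^{1/2}.
\]
Young's inequality for convolutions yields $\sum_\ell J_\ell^2\lesssim m^{-s/2}D$. For $m\ge m_0$ with a suitable $m_0\lesssim1$, this sum is at most $D/3$. Then~\eqref{eq:excess} gives $D\le\frac32\|u_L\|^2_{V_L}$.

It remains to treat the variable V-cycle with $m<m_0$. Let $\lambda_\ell$ be the largest eigenvalue of $B_\ell A_\ell$. The operator $B_\ell$ is itself a variable V-cycle with finest level $\ell$. Thus $\lambda_\ell\le\frac32$ if $m(\ell)\ge m_0$ or $\ell=0$. At most $1+\log_2m_0$ levels remain. On these we use
\[
f_\ell(B_\ell f_\ell)\le D_\ell+\lambda_{\ell-1}\|u_{\ell-1}\|^2_{V_{\ell-1}},\qquad\|u_{\ell-1}\|_{V_{\ell-1}}\lesssim\|e_\ell\|_{V_\ell}\le\|u_\ell\|_{V_\ell},
\]
which gives $\lambda_\ell\lesssim1+\lambda_{\ell-1}$. Hence $\lambda_L\lesssim1$.
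\end{proof}

\subsection{The mixed problem}

We return to velocity and pressure directly, without the nearly incompressible problem used in~\cite{KM,Sch}. Let $E_Q$ be the error propagator of the V-cycle on the spaces $Q_\ell$ and $Q_{\ell,\nu}$, with the $L^2$ inner product as bilinear form.

\begin{theorem}\label{thm:mixed}
Let $k\ge0$, with either penalty. If $u\in V^0_L$, the velocity component of $\E(u,p)$ is $Eu$. The spectrum of $\E$ is the union of the spectra of $E$ and $E_Q$, and the latter lies in $[0,(1+2\eta)^{-1}]$.
\end{theorem}

\begin{proof}
The cycle is composed of Galerkin solves on pairs $V_*\times Q_*$ with $\div V_*=Q_*$, namely the patch spaces and $X_0$. Each such solve has three properties.
\begin{enumerate}
\item If the residual is $(v,q)\mapsto-(p,\div v)$, the solution has zero velocity, and its pressure is the $L^2$-projection of $p$ onto $Q_*$.
\item If the residual of the continuity equation vanishes, the velocity is the Galerkin solution in the divergence free subspace of $V_*$. Pressure terms in the residual do not affect it.
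\item In general, the divergence of the velocity is the $L^2$-projection onto $Q_*$ of the divergence of the current error.
\end{enumerate}
Hence the subspaces $\{0\}\times Q_L\subset V^0_L\times Q_L\subset X_L$ are invariant under $\E$. The induced maps on the first subspace and on the two quotients are $E_Q$, $E$, and $E_Q$, where the last quotient is identified with $Q_L$ through the divergence.

For $E_Q$ we use the argument of Braess and Hackbusch~\cite{BH}. The proofs of~\eqref{eq:res} and of the identity in~\eqref{eq:energy} apply verbatim to this cycle, and we keep their notation. Now $u_{\ell-1}$ is the $L^2$-projection of $e_\ell$ onto $Q_{\ell-1}$. So $w_\ell=e_\ell-u_{\ell-1}$ has mean zero on each cell of $\T_{\ell-1}$. Every such cell is a patch of $\T_\ell$, whence $\pn{w_\ell}_\ell\le\|w_\ell\|$. Since $r_\ell(w_\ell)=\|w_\ell\|^2$, \eqref{eq:res} gives $\|w_\ell\|^2\le D_\ell/(2\eta)$. Thus $\|u_L\|^2=D+\sum_\ell\|w_\ell\|^2$ lies between $D$ and $(1+\frac1{2\eta})D$, which is the claim.
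\end{proof}

\section{Counterexamples at low degree}\label{sec:low}

As $L$ grows, an inherited penalty suppresses all coarse corrections which have jumps. At low degree, too few continuous fields are left.

\begin{theorem}\label{thm:fail}
Let the penalty be inherited and $k\le1$. Let $d=2$, or let $\T_0$ consist of one cube. For fixed $m$, the spectral radius of $\E$ tends to $1$ as $L\to\infty$
\begin{itemize}
\item[(a)] for the standard V-cycle;
\item[(b)] for the variable V-cycle, if $k=0$, or if $d=2$ and $\T_0$ is not aligned.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:mixed}, it suffices to consider $E$.

\emph{Step 1: $V^0_{\ell,\nu}\cap H^1_0=\{0\}$.} For $d=2$, such a field is $\curl\psi$ with $\psi\in C^1(\R^2)$ supported in the patch and cellwise in $\QQ_2$. In reference coordinates with origin $\nu$, this forces $\psi=\psi(\nu)(1-x_1)^2(1-x_2)^2$ on each cell. So $\psi$ has an extremum at $\nu$, and $\nabla\psi(\nu)=0$ gives $\psi(\nu)=0$.

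On the cube, the $i$th component has the form $\alpha_i(x_i)\prod_{j\ne i}\lambda_j(x_j)$, where the $\lambda_j$ are the univariate hat functions at $\nu$. The divergence vanishes only if $\sum_i\alpha_i'/\lambda_i=0$. So each $\alpha_i'$ is a multiple of $\lambda_i$. Since $\alpha_i$ vanishes at both ends of its interval, $\alpha_i=0$.

By scaling, it follows that $\|y\|^2\lesssim h_\ell J(y)^2\lesssim h_\ell h_L\|y\|^2_{V_L}$ for all $y\in V^0_{\ell,\nu}$.

\emph{Step 2: a slowly converging error.} Take $f\in L^2(\Omega)^d$ with $(f,\varphi)\ne0$ for some divergence free $\varphi\in C_0^\infty(\Omega)^d$, and let $u=A_L^{-1}f$. Testing with the $RT_0$ interpolant of $\varphi$, whose $V_L$-norm is bounded, shows that $\liminf_{L\to\infty}\|u\|_{V_L}>0$.

Let $P_\ell$ be the $a_L$-orthogonal projection onto $V^0_\ell$, and regard the $K_\ell$ as operators on $V^0_L$. Then $E=U^*U$ with $U=(I-P_0)K_1^{m(1)}\cdots K_L^{m(L)}$. All factors have norm at most one, so
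\[
\|u-Uu\|_{V_L}\le\sum_{\ell=0}^Ln_\ell,\qquad n_0=\|P_0u\|_{V_L},\quad n_\ell=\|u-K_\ell^{m(\ell)}u\|_{V_L}.
\]
It suffices to show that this sum tends to zero. We have $n_\ell\le\|P_\ell u\|_{V_L}$. For $\ell\ge1$, Step 1 also gives
\begin{equation}\label{eq:nl}
n_\ell^2\le m(\ell)\,\eta\sum\nolimits_\nu\|P_{\ell,\nu}u\|^2_{V_L}\lesssim m(\ell)\,h_\ell h_L\|f\|^2 .
\end{equation}
For (a), choose $f=\varphi\ne0$ orthogonal in $L^2$ to the finite dimensional space $V^0_0$. Then $n_0=0$ and $\sum_\ell n_\ell\lesssim(mh_L)^{1/2}\|f\|$.

\emph{Step 3: the variable V-cycle.} Suppose that $f$ is orthogonal to $V^0_\ell\cap H^1_0$ for all $\ell$. For fixed $\ell$ we then have $|(f,y)|\le C_\ell J(y)$ on $V^0_\ell$. Hence $n_\ell\le\|P_\ell u\|_{V_L}\lesssim C_\ell h_L^{1/2}\to0$. By~\eqref{eq:nl}, $n_\ell\lesssim m^{1/2}h_\ell\|f\|$, and so $\sum_\ell n_\ell\to0$ by dominated convergence. It remains to find $f$.

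If $k=0$, then $V^0_\ell\cap H^1_0=\{0\}$, because a divergence free $RT_0$ field which vanishes on one face of a cell vanishes on that cell. Any $f=\varphi\ne0$ will do.

Let $k=1$, $d=2$, and let $\T_0$ not be aligned. Then two cells $T^\pm\in\T_0$ share an edge $\Gamma$, with unit tangent $\tau$, while their other edge vectors satisfy $\mathbf a^+=\alpha\mathbf a^-+\beta\tau$ with $\beta\ne0$. On these two cells, $y\in V^0_\ell\cap H^1_0$ equals $\curl\psi$ with $\psi\in C^1$ cellwise in $\QQ_2$. Within $T^\pm$, the derivative $\partial_\tau\psi$ is continuous across the mesh lines parallel to $\mathbf a^\pm$. Differentiating along these lines shows that $\partial_{\mathbf a^\pm}\psi|_\Gamma$ is $C^1$. Since $\beta\ne0$, the piecewise linear function $\partial_\tau\psi|_\Gamma=\pm y\cdot\n$ is $C^1$, and hence affine.

Take $0\ne g\in C_0^\infty(\Gamma)$ orthogonal to the affine functions. Extend it smoothly to $T^+$, with zero values on the other edges. Let $f$ be the gradient of this extension on $T^+$, and zero elsewhere. Then $(f,y)=\int_\Gamma g\,y\cdot\n$ for divergence free $y$. This vanishes on every $V^0_\ell\cap H^1_0$. It does not vanish for $\varphi=\curl\chi$, if $\chi\in C_0^\infty(\Omega)$ satisfies $\partial_\tau\chi=g$ on $\Gamma$.
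\end{proof}

The last obstruction is the $C^1$ locking known from isogeometric analysis~\cite{CST}. Part (b) covers $k=0$ on the square, and $k=1$ on a regular hexagon divided into three rhombi. Both domains are convex, so the degree in~\cite[Theorem~1]{KM} cannot be arbitrary.

Part (a) may seem to conflict with the bounded iteration counts reported for $RT_1$ in~\cite{KM}. However, those experiments use the force $f=(1,1)$, which is a gradient. Starting from zero velocity, the error then remains in $\{0\}\times Q_L$, and by Theorem~\ref{thm:mixed} only $E_Q$ is observed.

\section{Conclusions}

Under the degree condition~\eqref{eq:degree}, the vertex patch method with inherited forms needs neither additional smoothing on coarse levels nor a convex domain, and its rate does not deteriorate with the polynomial degree. On aligned meshes in two dimensions and on the cube, the standard V-cycle is uniformly convergent if and only if $k\ge2$. On simply connected domains, a level dependent penalty admits all $k\ge1$ on all meshes considered, given a fixed, sufficiently large number of smoothing steps.

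Some cases remain undecided. For inherited forms, they include $2\le k\le d+2$ on meshes which are not aligned, and the variable V-cycle with $k=1$ on aligned meshes. For the level dependent penalty, we have not shown that one smoothing step suffices for the standard V-cycle.

\appendix
\section{Proof of Proposition~\ref{prop:sweep}}

We drop the index $\ell$ where possible, and write $m$ for $m(\ell)$. The definition of the cycle gives $B_\ell f_\ell=u-K^m(e-B_{\ell-1}f_{\ell-1})$. Since $K$ is self-adjoint, $B_\ell$ is symmetric by induction, and
\[
f_\ell(B_\ell f_\ell)=D_\ell+f_{\ell-1}(B_{\ell-1}f_{\ell-1}).
\]
This is the identity in~\eqref{eq:energy}. Next, $a_\ell(e_\ell,u_{\ell-1})=\|u_{\ell-1}\|^2_{V_{\ell-1}}$, and therefore
\[
0\le\|e_\ell-u_{\ell-1}\|^2_{V_\ell}=\|e_\ell\|^2_{V_\ell}-\|u_{\ell-1}\|^2_{V_{\ell-1}}+(\sigma_\ell-\sigma_{\ell-1})J(u_{\ell-1})^2 .
\]
Summation over $\ell$ gives the inequality in~\eqref{eq:energy}.

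We have $D_\ell=a((I-K^{2m})u,u)$. For $w=\sum_\nu w_\nu$, the Cauchy--Schwarz inequality yields
\[
|r(w)|=\Bigl|\sum_\nu a(P_\nu e,w_\nu)\Bigr|\le\eta^{-1/2}a\bigl((I-K)K^{2m}u,u\bigr)^{1/2}\Bigl(\sum_\nu\|w_\nu\|^2_{V_\ell}\Bigr)^{1/2}.
\]
Since $2m(1-x)x^{2m}\le1-x^{2m}$ on $[0,1]$, we obtain~\eqref{eq:res}. The inequality $(1-x^m)^2\le1-x^{2m}$ gives the first estimate in~\eqref{eq:corr}.

For the second, let $y=\sum_{i<m}K^iu$. Then $c=(I-K)y=\sum_\nu c_\nu$ with $c_\nu=\eta P_\nu y$, and
\[
\sum_\nu\|c_\nu\|^2_{V_\ell}=\eta\,a\bigl((I-K^m)u,y\bigr)\le\eta\,mD_\ell .
\]
Each $c_\nu$ is divergence free and has zero normal trace on the boundary of its patch, so its integral vanishes. Also, $\|c_\nu\|\lesssim h\|c_\nu\|_{V_\ell}$ by the Friedrichs inequality for piecewise $H^1$ functions. Subtracting patch means, we find for every $\phi\in H^1(\Omega)^d$ that
\[
|(c,\phi)|\lesssim h^2m^{1/2}D_\ell^{1/2}|\phi|_1=t_\ell^2D_\ell^{1/2}|\phi|_1 .
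\]
Let $\phi$ be the field associated with $c$ by Lemma~\ref{lem:companion}. Then
\[
\|c\|^2=(c,\phi)+(c,c-\phi)\lesssim t_\ell^2D_\ell+h\|c\|D_\ell^{1/2}.
\]
As $h\le t_\ell$, this gives $\|c\|\lesssim t_\ell D_\ell^{1/2}$. The bound $\|c\|\lesssim h_0D_\ell^{1/2}$ follows from Lemma~\ref{lem:companion} and the Friedrichs inequality on $\Omega$.\qed

\end{document}
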